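# Charging Every Deployment: The Optimal Accuracy Exponent for Stationarity under Performative Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider performative prediction with a known loss, a known distribution family and an unknown $C^3$ parameter mapping. Hamaguchi, Hikima, Sawada and Takeda showed that $O(n^{2.5}\epsilon^{-5})$ samples bring the mean squared gradient mapping of their iterates below $\epsilon^2$. Their average omits the perturbed models, under which most of the samples are drawn. Under the same assumptions, we bound the average over **all** deployed models by $\epsilon^2$ with $\tilde O(\mathrm{poly}(n)\,\epsilon^{-89/18})$ samples. We also prove that the exponent $89/18<5$ is optimal in every fixed dimension $n\ge40$. For the original criterion, a variant needs $\tilde O(n^2\epsilon^{-9/2})$ samples.

## 1 Introduction

Statistical learning usually treats the data distribution as unaffected by the model. *Performative prediction* [17] drops this premise. Deploying a parameter $\theta$ produces data from a distribution $\mathcal D_{\beta(\theta)}$, where the mapping $\beta$ is unknown. The problem is

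$$\underset{\theta\in\Theta}{\text{minimize}}\quad \mathcal L(\theta):=\mathbb E_{z\sim\mathcal D_{\beta(\theta)}}[\ell(z;\theta)].\tag{1}$$

For example, a seller can learn how demand reacts to a price only by charging that price to real customers. An exploratory price therefore has the same consequences as any other.

**Research Question.** Hamaguchi et al. [9, Theorem 1] run a projected gradient method with finite differences. They prove $\frac1T\sum_t\mathbb E\|\mathcal G_\alpha(\theta_t)\|^2\le\epsilon^2$ with $O(n^{2.5}\epsilon^{-5})$ samples, where $\mathcal G_\alpha$ is the gradient mapping.

A fraction $2n/(2n+1)$ of these samples comes from the models $\theta_t\pm\delta e_i$, to which the bound does not extend. For fixed $n$ their radius satisfies $\delta^2\asymp\epsilon$. Already for $\mathcal L=\|\theta\|^2/2$, the perturbed models then have mean squared gradient $\Omega(\epsilon)$. Taking $\delta\asymp\epsilon$ in their analysis repairs this, but raises the cost to order $\epsilon^{-6}$.

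Let $\theta^{(k)}$ be the model under which the $k$-th sample is drawn. For $q\in[1,2]$ we require

$$\frac1N\sum_{k=1}^N\mathbb E\big\|\mathcal G_\alpha(\theta^{(k)})\big\|^q\le\epsilon^q.\tag{2}$$

For $q=2$, this is the conclusion of [9, Theorem 1] with no deployment left out.

*How many samples are needed when the guarantee must cover every deployed model?*

**Table 1.** Sample complexities, up to logarithms. The bound marked † uses sphere smoothing. The result marked ‡ assumes an unconstrained problem in which $\mathcal L$ has a Lipschitz Hessian.

| Method | One stationary point | All deployments, $q=2$ |
|---|---|---|
| Hamaguchi et al. [9] | $n^{2.5}\epsilon^{-5}$, or $n^2\epsilon^{-5}$ † | not covered |
| Liu et al. [15] ‡ | $n^2\epsilon^{-9/2}$ | not covered |
| **Proposed** (Theorem 1) | $n^{11/2}\epsilon^{-9/2}$ | $n^{91/18}\epsilon^{-89/18}$ |
| **Variant** (Proposition 5) | $n^2\epsilon^{-9/2}$ | $n^2\epsilon^{-11/2}$ |
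| **Lower bound** (Theorem 2) | – | $\epsilon^{-89/18}$ |

**Our Contributions.** Put $\gamma_q:=q^2/(q+7)$.

1. We attain (2) with accuracy exponent $9/2+\gamma_q$. This equals $89/18$ for $q=2$ and $37/8$ for $q=1$. All deployments are feasible, and stationarity is measured on $\Theta$ rather than on a shrunken set.
2. We prove a matching lower bound, up to logarithms, for every $q\in[1,2]$ and every fixed $n\ge40$. It applies to all randomized adaptive algorithms. Hence (2) is polynomially harder than finding one stationary point.
3. We give a variant that improves both exponents of [9, Theorem 1] for finding one stationary point.

**Related Work.** Hikima and Takeda [11] find a stationary point of a Hessian-Lipschitz risk with $O(n^2\epsilon^{-5})$ samples. Liu et al. [15] improve this to $O(n^2\epsilon^{-9/2})$. Their theorem does not cover the setting of [9], where there are constraints and the loss is only $C^2$. Du et al. [7] study a trust-region method without a response model.

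Jagadeesan et al. [13] charge every deployment, through regret against a global optimum. The sum in (2) with $q=2$ is a local regret in the sense of Hazan et al. [10]. Shamir [18] showed that charging for exploration changes the rate even for quadratics, and one part of our lower bound uses his mechanism.

Our algorithm combines quadratic models [6], optimal design under misspecification [14] and an Ekeland-type argument [8]. The hidden valley in our lower bound goes back to Vavasis [20]. Its nested rooms and hidden exits have the architecture used for exact oracles in fixed dimension by Zhou et al. [21], Ou et al. [16] and Sun and Bao [19]. What is new here is the trade-off between two sampling radii, together with the proof that it cannot be avoided.

**Notation.** Norms are Euclidean or operator norms, $\mathbb B(x,s)$ is a closed ball, and $\Lambda:=\log(1/\epsilon)$. In upper bounds, $c$, $C$ and $O(\cdot)$ depend only on the constants $L$ and $\alpha$ introduced below.

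## 2 Preliminaries

Let $\Theta\subset\mathbb R^n$ and $B\subset\mathbb R^m$ be compact and convex, with $\beta(\Theta)\subseteq B$. An estimator $\mathrm{Pred}$ maps a batch drawn from $\mathcal D_{\beta(\theta)}$ to an estimate of $\beta(\theta)$ in $B$. It may be biased. As in [9], we count samples, and computations with known functions are free.

**Structure of Gradient.** The function $F(\theta,\beta_0):=\mathbb E_{z\sim\mathcal D_{\beta_0}}[\ell(z;\theta)]$ is known. With $G:=\nabla_\beta F$,

$$\mathcal L(\theta)=F(\theta,\beta(\theta)),\qquad \nabla\mathcal L(\theta)=\nabla_\theta F(\theta,\beta(\theta))+D\beta(\theta)^\top G(\theta,\beta(\theta)).\tag{3}$$

**Gradient Mapping.** We write

$$\mathcal G(\theta)=\mathcal G_\alpha(\theta):=\alpha^{-1}\big(\theta-\mathrm{Proj}_\Theta(\theta-\alpha\nabla\mathcal L(\theta))\big).$$

Replacing $\nabla\mathcal L$ by an estimate $\hat g$ defines $\widehat{\mathcal G}$. The standard properties of projections give

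$$\|\widehat{\mathcal G}-\mathcal G\|\le\|\hat g-\nabla\mathcal L\|,\qquad \langle\hat g,\widehat{\mathcal G}\rangle\ge\|\widehat{\mathcal G}\|^2,\qquad\langle\nabla\mathcal L,\mathcal G\rangle\ge\|\mathcal G\|^2.\tag{4}$$

## 3 Proposed Algorithm

The method uses two radii $r\ll\rho$. A rough gradient model, valid at radius $\rho$, identifies the nearby parameters that are almost stationary. The expensive measurements at radius $r$ are made only at those parameters.

**Estimation of $\beta$.** For $0<\tau\le1$, the routine $\mathrm{Est}(\theta,\tau)$ applies $\mathrm{Pred}$ to $O(\Lambda)$ independent batches of size $\lceil36L^2/\tau^2\rceil$. Around each result it takes the smallest ball containing more than half of the results. It returns the result whose ball is smallest. This is the usual median device [12].

Let $S\subseteq\Theta$ be nonempty and compact. Let $\varphi:S\to\mathbb R^J$ list a basis of the restrictions to $S$ of polynomials of degree at most two, so that $J\le3n^2$. The routine $\mathrm{Fit}(S,s)$ does the following.

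- It chooses $x_1,\dots,x_{2J}\in S$, with repetition allowed, to maximize $\det\sum_i\varphi(x_i)\varphi(x_i)^\top$.
- It calls $\mathrm{Est}(x_i,s^3)$ for each $i$.
- It returns a least-squares quadratic fit $Q:\mathbb R^n\to\mathbb R^m$ to these estimates.

We write $\bar Q:=\mathrm{Proj}_B\circ Q$.

**Estimation of $\mathcal L$ and $\nabla\mathcal L$.** The routine $\mathrm{Val}(S,s)$ calls $\mathrm{Fit}(S,s)$ and returns $\widehat{\mathcal L}(x):=F(x,\bar Q(x))$.

The routine $\mathrm{Grad}(\theta,s)$ picks a ball $\mathbb B(a,s)\subseteq\Theta$ with $\|a-\theta\|\le Ls$. It calls $\mathrm{Fit}(\mathbb B(a,s),s)$ and returns the continuous field

$$\hat g(x):=\nabla_\theta F(x,\bar Q(x))+DQ(x)^\top G(x,\bar Q(x)).$$

**Model Parameter Update.** Let $A\asymp n$ be the constant of Proposition 1, and set

$$r:=\sqrt{\epsilon/(14A)},\qquad \rho:=r\,(Ar)^{-q/(q+7)},\qquad \eta:=A\rho^2.\tag{5}$$

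> **Algorithm 1: Two-radius method.** Start from $\theta=\theta_0$ and repeat Steps 1–4.
>
> 1. In the first iteration, or if $\|\theta-\bar\theta\|>\rho$, set $\bar\theta\gets\theta$ and $\hat g\gets\mathrm{Grad}(\bar\theta,\rho)$.
> 2. If $\|\widehat{\mathcal G}(\theta)\|>4\eta$, move to $\theta-\alpha\widehat{\mathcal G}(\theta)$ and go to Step 1.
> 3. If some $x\in\Theta$ with $\|x-\theta\|=2r$ satisfies $\int_0^1\langle\hat g(\theta+s(x-\theta)),x-\theta\rangle\,ds\le-4\eta r$, move to $x$ and go to Step 1.
> 4. Set $S\gets\{x\in\Theta\cap\mathbb B(\theta,2r):\|\widehat{\mathcal G}(x)\|\le8\eta\}$ and $\widehat{\mathcal L}\gets\mathrm{Val}(S,r)$. If $\min_S\widehat{\mathcal L}\le\widehat{\mathcal L}(\theta)-3Ar^3$, move to a minimizer and go to Step 1. Otherwise leave the loop.
> 5. Set $\hat g\gets\mathrm{Grad}(\theta,r)$, and let $\hat\theta$ minimize $\|\widehat{\mathcal G}\|$ on $\Theta\cap\mathbb B(\theta,r)$.
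> 6. Deploy $\hat\theta$ for all remaining samples.

We call Steps 1–5 the *search*. The loop is cut off after $C\epsilon^{-2}$ iterations, and the whole run stops after $N$ samples.

## 4 Theoretical Analysis

**Assumptions.**

**Assumption 1.** For a known $L\ge1$, the following hold.

1. The mapping $\beta$ is $C^3$, and its first three derivatives have norm at most $L$ on $\Theta$.
2. On $\Theta\times B$, the gradient of $F$ has norm at most $L$ and is $L$-Lipschitz.
3. The gradient $\nabla\mathcal L$ is $L$-Lipschitz, and $\mathcal L(\theta_0)-\min_\Theta\mathcal L\le L$.
4. On batches of size $b\ge L$, the mean squared error of $\mathrm{Pred}$ is at most $L^2/b$.
5. For $\theta\in\Theta$ and $0<s\le1/L$, the set $\Theta$ contains a ball of radius $s$ centered within $Ls$ of $\theta$.

Every instance of [9, Assumption 1] satisfies this for some $L$. Items 1–4 follow from that assumption together with [9, Propositions 1–2 and Lemmas 2–3] and their proofs. For item 5, their shrunken set is nonempty, so $\Theta$ contains some ball $\mathbb B(o,s_0)$. By convexity it contains $\mathbb B(\theta+(s/s_0)(o-\theta),s)$ for all $s\le s_0$.

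Fix $0<\alpha\le1/L$. Then $\mathcal G$ is bounded by $C$ and is $C$-Lipschitz. Since $\|\mathcal G_\alpha\|$ is nonincreasing in $\alpha$ [5, Theorem 10.9], our upper bounds also hold for larger stepsizes.

**Technical Propositions.** A call $\mathrm{Est}(\theta,\tau)$ is *accurate* if its error is at most $\tau$. The first result controls the two models.

**Proposition 1.** *Suppose that Assumption 1 holds. Given the past, each call to $\mathrm{Est}$ is accurate with probability at least $1-\epsilon^7$. For $0<s\le1/L$, a call to $\mathrm{Fit}(S,s)$ uses $O(n^2s^{-6}\Lambda)$ samples. There is $A=Cn$ such that, for $\theta\in\Theta$ and accurate calls:*

1. *If $S\subseteq\Theta\cap\mathbb B(\theta,2s)$, then $\mathrm{Val}(S,s)$ satisfies $|\widehat{\mathcal L}-\mathcal L|\le As^3$ on $S$.*
2. *$\mathrm{Grad}(\theta,s)$ satisfies $\|\hat g-\nabla\mathcal L\|\le As^2$ on $\Theta\cap\mathbb B(\theta,3s)$.*

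Appendix A contains the proof. Next, we show that restricting the precise measurements to $S$ does not harm the search.

**Proposition 2.** *Suppose that Assumption 1 holds, $\epsilon\le c/n$, and all calls are accurate. The loop ends before the cutoff. Step 1 builds $O(1/(\epsilon\rho))$ models, Step 4 builds $O(1/(\epsilon r))$ models, and $\|\mathcal G(\hat\theta)\|\le\epsilon/2$.*

**Proposition 3.** *Under the same conditions, the search uses at most $N_0:=Cn^2r^{-7}\epsilon^{-1}\Lambda$ samples. The sum of $\|\mathcal G(\theta^{(k)})\|^q$ over these samples is at most $CN_0\eta^q$.*

Both are proved in Appendix B. The lower bound needs a random valley that has no stationary points and whose continuation is hard to predict.

**Proposition 4.** *Let $p=38$, $T\ge3$, $u=T^{1/3}$ and $b=T^{3/4}$. There is a random $C^3$ function $h$ on $[0,T]\times\mathbb R^p$ determined by finitely many independent variables. One of these variables, $e$, is uniform on $\mathbb B(0,b)$. With absolute constants, the following hold.*

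1. *Near $t=0$ and $t=T$, $h(t,\cdot)$ equals $P(6T+3t,u,0)$ and $P(6T+3t,u,e)$ respectively, where $P$ is the peak defined in (8).*
2. *We have $h(t,y)=0$ for $\|y\|\ge2b$, and $\|D^jh\|\le Cu^{3-j}$ for $0\le j\le3$.*
3. *Everywhere, $|\partial_th-1|+\|\nabla_yh\|\ge c$.*
4. *There is a deterministic $1$-separated set $\mathcal T\subset[0,T]$ with $|\mathcal T|\ge cT/\log^9T$. For each $s\in\mathcal T$ there is a subfamily $\mathcal F_s$ of the variables, not containing $e$, such that*
$$\mathrm{Var}(h(t,y)\mid\mathcal F_s)\le C(1+|t-s|)^{-5}\quad\text{for all }(t,y).$$

The construction is in Appendix C.

**Sample Complexity Analysis.**

**Theorem 1.** *Suppose that Assumption 1 holds, $q\in[1,2]$ and $0<\epsilon\le c/n$. Algorithm 1 deploys only points of $\Theta$, and it satisfies (2) for every*

$$N\ge C\,n^{11/2-\gamma_q}\,\epsilon^{-9/2-\gamma_q}\log(1/\epsilon).$$

*For $q=2$, the threshold is $O(n^{91/18}\epsilon^{-89/18}\log(1/\epsilon))$. Moreover, with probability $1-O(\epsilon^3)$, the search ends within $O(n^{11/2}\epsilon^{-9/2}\Lambda)$ samples and $\|\mathcal G(\hat\theta)\|\le\epsilon/2$.*

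*Proof.* The cutoff allows $O(n^2\epsilon^{-2})=O(\epsilon^{-4})$ calls to $\mathrm{Est}$. All of them are therefore accurate with probability $1-O(\epsilon^3)$. Propositions 2 and 3 give the last claim, because $N_0=O(n^{11/2}\epsilon^{-9/2}\Lambda)$. They also give

$$\frac1N\sum_{k=1}^N\mathbb E\|\mathcal G(\theta^{(k)})\|^q\le\frac{CN_0\eta^q}N+(\epsilon/2)^q+C\epsilon^3.$$

By (5), $(\eta/\epsilon)^q=O((n\epsilon)^{-\gamma_q})$. The first and third terms are thus at most $\epsilon^q/4$ each. ∎

**Theorem 2.** *For every $n\ge40$ there are $L,c>0$ with the following property. Let $q\in[1,2]$, $0<\alpha\le1/L$ and $0<\epsilon\le c$. If a randomized adaptive algorithm with $N$ samples satisfies (2) on all instances of Assumption 1, then*

$$N\ge c\,\epsilon^{-9/2-\gamma_q}\big/\log^9(1/\epsilon).$$

*This holds already when $\Theta$ is a box, $z\sim\mathcal N(\beta(\theta),1)$ and $\ell(z;\theta)=z$.*

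The proof is in Appendix D. The hard instances also satisfy [9, Assumption 1], and the constants entering [9, Theorem 1] are bounded independently of $\epsilon$. The box grows as $\epsilon\to0$. Theorem 2 therefore concerns bounds that do not involve the diameter of $\Theta$, as is the case for Theorem 1 and for [9, Theorem 1].

## 5 Variant of the Proposed Method

Algorithm 1 has a higher power of $n$ than [9], because it fits full quadratic models. For large $n$, one can instead track the gradient along the path using Hessian–vector products [2], organized over dyadic intervals [3, 4]. This carries the rate of [15] over to constraints, $C^2$ losses and biased estimators.

**Proposition 5.** *Suppose that Assumption 1 holds and $\epsilon\le c$. With $O(n^2\epsilon^{-9/2}\Lambda)$ samples one can find $\hat\theta$ with $\mathbb E\|\mathcal G(\hat\theta)\|^2\le\epsilon^2$. Deploying $\hat\theta$ afterwards gives (2) for all $N\ge Cn^2\epsilon^{-(9+q)/2}\Lambda$.*

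*The first claim does not need item 5 of Assumption 1 if, as in [9, Proposition 5], one optimizes over a closed convex set whose $\sqrt\epsilon/L$-neighborhood lies in $\Theta$.*

The method and the proof are in Appendix E.

## 6 Conclusion

Under the assumptions of [9], mean-square stationarity can be guaranteed for all deployments with accuracy exponent $89/18$. For $n\ge40$, this exponent is optimal among bounds that do not involve the diameter.

We do not determine the optimal power of $n$, the exponent for $n<40$, or the exponent for one fixed domain. Algorithm 1 also solves nonconvex auxiliary problems involving known functions, and we make no claim about its running time.

## Appendix A: Proof of Proposition 1 (Model Error Bounds)

We begin with a standard property of determinant-maximizing designs.

**Lemma 1.** *Every quadratic map $W$ satisfies $\|W(x)\|^2\le\sum_{i=1}^{2J}\|W(x_i)\|^2$ for all $x\in S$.*

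*Proof.* The matrix $M=\sum_i\varphi(x_i)\varphi(x_i)^\top$ is invertible, since $\varphi$ lists a basis and $\det M$ is maximal. Put $a=\varphi(x)^\top M^{-1}\varphi(x)$. Adding the node $x$ multiplies the determinant by $1+a$.

The $2J+1$ leverage scores of the enlarged design sum to $J$, so one of them is below $1/2$. Deleting that node multiplies the determinant by more than $1/2$. Maximality gives $a\le1$. Now apply the Cauchy–Schwarz inequality to each coordinate of $W$ and sum. ∎

*Proof of Proposition 1.* By Markov's inequality, each batch estimate has error at most $\tau/3$ with probability at least $3/4$. By Hoeffding's inequality, more than half of them do so with probability at least $1-\epsilon^7$. The selected ball then has radius at most $2\tau/3$ and contains one of these estimates, so the call is accurate. The sample count follows from $J\le3n^2$.

Let $Q_0$ be the quadratic Taylor polynomial of $\beta$ at $\theta$. In both routines, the fitted set lies in $\mathbb B(\theta,2Ls)$. Each datum is therefore within $Cs^3$ of $Q_0(x_i)$. Least squares is an orthogonal projection, so

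$$\sum_i\|(Q-Q_0)(x_i)\|^2\le CJs^6.$$

Lemma 1 gives $\|Q-Q_0\|\le Cns^3$ on the fitted set. Claim 1 follows from Taylor's theorem, since $\mathrm{Proj}_B$ is nonexpansive and $F$ is Lipschitz.

For claim 2, write $(Q-Q_0)(a+z)=W_0+W_1z+W_2[z,z]$ with $W_2$ symmetric. Evaluating at $0$ and $\pm z$ and polarizing gives $\|W_j\|\le Cns^{3-j}$. Hence on $\Theta\cap\mathbb B(\theta,3s)$,

$$\|\bar Q-\beta\|\le Cns^3,\qquad\|DQ-D\beta\|\le Cns^2.$$

By (3), $\|\hat g-\nabla\mathcal L\|\le(L+L^2)\|\bar Q-\beta\|+L\|DQ-D\beta\|\le Cns^2$. ∎

## Appendix B: Proofs of Propositions 2 and 3 (Correctness and Deployment Cost)

Since $\epsilon\le c/n$, the number $Ar=\sqrt{A\epsilon/14}$ is small. Also $A\rho=(Ar)^{7/(q+7)}$. Thus (5) gives

$$\epsilon\le r\le\rho/3,\qquad 9Ar^2\le\eta\le\rho\le1/L,\qquad \rho^{q-7}=r^{-7}\eta^q.\tag{6}$$

After Step 1, Proposition 1 shows that $\hat g$ has error at most $\eta$ on $\Theta\cap\mathbb B(\theta,2r)$.

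*Proof of Proposition 2.* We first bound the decrease in each kind of move.

- In Step 2, let $d=\widehat{\mathcal G}(\theta)$. By smoothness, (4) and $\|d\|>4\eta$,
$$\mathcal L(\theta)-\mathcal L(\theta-\alpha d)\ge\alpha\|d\|^2-\alpha\eta\|d\|-\tfrac\alpha2\|d\|^2\ge\tfrac\alpha4\|d\|^2.\tag{7}$$
- In Step 3, the integral is within $2\eta r$ of $\mathcal L(x)-\mathcal L(\theta)$. The decrease is at least $2\eta r$.
- In Step 4, we have $\theta\in S$. The decrease is at least $Ar^3=\epsilon r/14$.

Each move thus decreases $\mathcal L$ by at least $c\epsilon^2$, and also by at least $c\epsilon$ times its length. There are $O(\epsilon^{-2})$ moves, of total length $O(1/\epsilon)$. The path travels more than $\rho$ between consecutive models in Step 1. Both counts follow.

Now consider the last iteration. The tests in Steps 3 and 4 failed, so

$$\mathcal L(x)>\mathcal L(\theta)-6\eta r\quad(x\in\Theta,\ \|x-\theta\|=2r),\qquad \mathcal L(x)>\mathcal L(\theta)-5Ar^3\quad(x\in S).$$

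Let $x^*$ minimize $\mathcal L+\pi$ on $\Theta\cap\mathbb B(\theta,2r)$, where

$$\pi(x):=5Ar^2\|x-\theta\|+6\eta\,(\|x-\theta\|-r)_+.$$

Since $\mathcal L(x^*)+\pi(x^*)\le\mathcal L(\theta)$, the first inequality gives $\|x^*-\theta\|<2r$.

Suppose that $\pi$ is $\kappa$-Lipschitz near $x^*$. Local minimality gives $\langle\nabla\mathcal L(x^*),x-x^*\rangle\ge-\kappa\|x-x^*\|$ for all $x\in\Theta$. Taking $x=x^*-\alpha\mathcal G(x^*)$ and using (4) yields $\|\mathcal G(x^*)\|\le\kappa$.

By (6) we may always take $\kappa=7\eta$, so $x^*\in S$. The second inequality then gives $\pi(x^*)<5Ar^3$, which means $\|x^*-\theta\|<r$. We may therefore take $\kappa=5Ar^2$. The model in Step 5 has error at most $Ar^2$, so $\|\mathcal G(\hat\theta)\|\le7Ar^2=\epsilon/2$. ∎

*Proof of Proposition 3.* The sample count follows from Propositions 1 and 2. We bound the sum one step at a time, omitting the common factor $Cn^2\Lambda$.

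In Step 1, each deployment has $\|\mathcal G\|\le\|\mathcal G(\bar\theta)\|+C\rho$. The centers with $\|\mathcal G(\bar\theta)\|\le5\rho$ contribute $\rho^{q-7}/\epsilon$ in total.

At any other center, Step 2 is taken immediately. By (7), it decreases $\mathcal L$ by at least $c\|\mathcal G(\bar\theta)\|^2$. Summing over these centers gives

$$\sum\|\mathcal G(\bar\theta)\|^q\le\rho^{q-2}\sum\|\mathcal G(\bar\theta)\|^2\le C\rho^{q-2}.$$

They therefore contribute $\rho^{q-8}\le\rho^{q-7}/\epsilon$.

In Step 4, all deployments lie in $S$, where $\|\mathcal G\|\le9\eta$. They contribute $r^{-7}\eta^q/\epsilon$.

In Step 5, all deployments have $\|\mathcal G\|\le5\eta+Cr\le C\eta/r$. They contribute at most $r^{-8}\eta^q\le r^{-7}\eta^q/\epsilon$.

The last identity in (6) completes the proof. ∎

## Appendix C: Proof of Proposition 4 (The Hidden Valley)

Fix three profiles.

- The function $\chi$ is smooth, radial and nonincreasing in the radius. It equals $1$ for $\|z\|\le1/4$ and $0$ for $\|z\|\ge1/2$.
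- The function $\psi(z):=(1-\|z\|^2)_+^4$ is $C^3$.
- The step $\varsigma$ is smooth and nondecreasing. It equals $0$ on $(-\infty,1/4]$ and $1$ on $[3/4,\infty)$.

The *peak* with height $H$, radius $R$ and center $o$ is

$$P(H,R,o)(y):=H\chi(z)+R\psi(z),\qquad z=(y-o)/R.\tag{8}$$

**Lemma 2.** *Let $H,R,o$ depend on $t$, with $H\ge0$, $\dot H=3$, $|\dot R|\le1$ and $\|\dot o\|\le C$. Then $|\partial_tP-1|+\|\nabla_yP\|\ge c$.*

*Proof.* Both profiles are radially nonincreasing, so $\|\nabla_yP\|\ge\|\nabla\psi(z)\|$. Also,

$$\partial_tP=3\chi(z)+\dot R\psi(z)-\langle\dot o+\dot Rz,\nabla_yP\rangle.$$

Suppose that $\|\nabla_yP\|$ is below a small constant. Then the last term has absolute value at most $1/4$, and $\|z\|\notin[1/4,3/4]$. If $\|z\|<1/4$, the first two terms sum to at least $2$. If $\|z\|>3/4$, they sum to at most $1/4$. ∎

We use induction on the scale. Let $T_*$ be a large absolute constant. For $T\le T_*$, take

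$$h=P(6T+3t,\,u,\,\varsigma(t/T)e),\qquad\mathcal T=\{0\},\qquad\mathcal F_0=\varnothing.$$

All four claims then hold with constants depending on $T_*$.

**Construction.** Let $T>T_*$. The next scale is $T'=b$, with $u'=T^{1/4}$ and $b'=T^{9/16}$. The ratios $u'/u$, $u/b'$, $b'/b$ and $b/T$ are small when $T_*$ is large. This is the only requirement on $T_*$.

We use $K=\lfloor T/(6b)\rfloor$ stages. Stage $i$ starts at $t_i=6b(i-1)$ and has six phases, each of length $b$. It has two independent sources of randomness:

- a fresh copy $h'$ of the construction at scale $T'$, with endpoint $e'$;
- a point $o_{i+1}$ uniform on $\mathbb B(0,b)$.

Set $o_1=0$ and $e=o_{K+1}$.

Within stage $i$, translate $y$ so that $o_i$ is the origin. Put $H_i=6T+3t_i$ and $H'=3(t-t_i)$. Let $t'$ be the time since the current phase began, and let $\lambda=\varsigma(t'/b)$. In the first five phases, $h=H_i\Gamma+g$ with the following terms.

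| Phase | $\Gamma$ | $g$ |
|---|---|---|
| 1 | $\chi(y/u)$ | $P(H',(1-\lambda)u+\lambda u',0)$ |
| 2 | $\chi\big(y/((1-\lambda)u+16\lambda b')\big)$ | $P(H',u',0)$ |
| 3 | $\chi(y/(16b'))$ | $h'(t',y)$ |
| 4 | $(1-\lambda)\chi(y/(16b'))+\lambda\chi((y-e')/u)$ | $P(H',u',e')$ |
| 5 | $\chi((y-e')/u)$ | $P(H',(1-\lambda)u'+\lambda u,e')$ |

In phase 6, set

$$h=P\big(6T+3t,\ u,\ (1-\lambda)e'+\lambda(o_{i+1}-o_i)\big).$$

After the last stage, set $h=P(6T+3t,u,e)$ in the original coordinates.

**Claims 1 and 2.** Consecutive formulas agree near their junctions. This uses $H'=6T'+3t'$ in phase 3 and the identity

$$H_i\chi((y-o)/u)+P(H',u,o)=P(6T+3t,u,o).$$

Thus $h$ is $C^3$, and claim 1 holds. The support lies in $\|y\|\le b+8b'\le2b$. By induction, $0\le h\le6T+3t+u$.

For $j\ge1$, each explicit center and radius has $j$-th derivative $O(b^{1-j})$. A profile of radius $R$ therefore has $j$-th derivatives $O(R^{-j})$. Amplitudes of order $T=u^3$ occur only with $R\ge u$. The remaining amplitudes are $O(b)=O(u'^3)$ and occur with $R\ge u'$. This gives $\|D^jh\|\le Cu^{3-j}$ outside phase 3.

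In phases 2–4, we have $\Gamma=1$ on a neighborhood of the support of $g$. So locally,

$$h=H_i+g\qquad\text{or}\qquad h=H_i\Gamma.\tag{9}$$

In particular, phase 3 inherits the derivative bounds without any growth of the constant.

**Claim 3.** Lemma 2 covers phase 6 and the final interval. In phases 1 and 5, $\Gamma$ is constant in time and radially nonincreasing about the center of $g$. Hence $\partial_th=\partial_tg$ and $\|\nabla_yh\|\ge\|\nabla_yg\|$, and Lemma 2 applies again.

In phases 2–4 we use (9). Where $h=H_i+g$, the claim follows from Lemma 2 or the induction hypothesis. Where $h=H_i\Gamma$, it suffices to show $\partial_th\le C\|\nabla_yh\|$.

- In phase 2, this holds because $\Gamma$ dilates at bounded speed.
- In phase 3, $\partial_t\Gamma=0$.
- In phase 4, $\partial_t\Gamma\le0$, because $\chi((y-e')/u)\le\chi(y/(16b'))$.

**Claim 4.** Let $\mathcal T=\bigcup_i(t_i+2b+\mathcal T')$, where $\mathcal T'$ belongs to scale $T'$. This set is $1$-separated. Since $(4/3)^9>12$,

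$$|\mathcal T|\ge\frac T{12b}\cdot\frac{cb}{\log^9b}\ge\frac{cT}{\log^9T}.$$

For $s=t_i+2b+s'$, let $\mathcal F_s$ consist of all variables of the earlier stages and the family $\mathcal F'_{s'}$ of the $i$-th cop y. It contains neither $e$ nor that copy's $e'$. Condition on $\mathcal F_s$, and distinguish four ranges of $t$.

- *Before phase 3 of stage $i$.* The function is determined, so the variance is zero.
- *Phase 3 of stage $i$.* The induction hypothesis applies with the same constant.
- *Phases 4–6 of stage $i$.* The value $h(t,y)$ equals a determined value unless $y$ is within $u$ of the center of the peak. That center has density at most $Cb'^{-p}$. In phase 6, this holds because one of the independent variables $e',o_{i+1}$ has coefficient at least $1/2$. The variance is at most
$$CT^2(u/b')^p=CT^{2-11p/48}\le CT^{-5}.$$
- *After stage $i$.* In the original coordinates, $h(t,\cdot)$ is supported within $8b'$ of $o_k$ or of $(1-\lambda)o_k+\lambda o_{k+1}$, for some $k>i$. This point has density at most $Cb^{-p}$. The variance is at most
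$$CT^2(b'/b)^p=CT^{2-3p/16}\le CT^{-5}.$$

Since $|t-s|\le T$, claim 4 follows. ∎

## Appendix D: Proof of Theorem 2 (Lower Bound)

We take $n=p+2=40$. For larger $n$, add coordinates in $[-1,1]$ on which $\beta$ does not depend; the proof is unchanged. Constants in this appendix depend only on $n$.

### D.1 The Hard Instances

Let $C_0$ be a large constant, and put

$$r=C_0\sqrt\epsilon,\qquad\rho=r^{7/(q+7)},\qquad T=r^{-3}.$$

Take $h$ from Proposition 4. Extend it to $-T\le t\le0$ by

$$h=P\big(6T+3t,\ u+12\sqrt p\,b\,\varsigma(-t/T),\ 0\big).$$

The derivative bounds persist by the argument in Appendix C, and claim 3 persists by Lemma 2.

Let $\Theta$ consist of the points $\theta=(rt,ry,w)$ with $|t|\le T$, $y\in[-3b,3b]^p$ and $|w|\le1$. Draw independent uniform signs $\sigma_i$ for $i\in\mathbb Z$; only finitely many of them matter. Define

$$\phi_i(\theta):=\chi\Big(\frac{rt-i\rho}{8\rho}\Big),\qquad 
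\beta(\theta):=r^3\big(t-h(t,y)\big)+\frac{w^2}2-\rho^2w\,\chi(w/\rho)\sum_i\sigma_i\phi_i(\theta).$$

The last term moves the valley floor sideways by an amount of order $\rho^2$. A new sign enters after every distance $\rho$.

At most nine of the $\phi_i$ are nonzero at any point, and $u=1/r$. Hence $\beta$ and its first three derivatives are bounded by a constant. Take $z\sim\mathcal N(\beta(\theta),1)$ and $\ell=z$. Let $B$ be a fixed interval containing the range of $\beta$, and let $\mathrm{Pred}$ be the sample mean projected onto $B$. Then $\mathcal L=\beta$, and Assumption 1 holds with a constant $L$.

The projection onto $\Theta$ is inactive in the $w$-coordinate. Therefore

$$\|\mathcal G\|\ge|\partial_w\beta|,\qquad|\partial_w\beta-w|\le C\rho^2.\tag{10}$$

**Lemma 3.** *If $\|\mathcal G(\theta)\|\le4\epsilon$, then $\|y-e\|\le2u$.*

*Proof.* Let $\theta^+=\theta-\alpha\mathcal G(\theta)=(rt^+,ry^+,w^+)$. The vector $\mathcal G(\theta)-\nabla\beta(\theta)$ is normal to $\Theta$ at $\theta^+$. By smoothness, the derivative of $\beta$ at $\theta^+$ in every feasible unit direction is at least $-8\epsilon$.

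Moving $w$ towards zero and using (10) gives $|w^+|\le C\rho^2$. The last term of $\beta$ then has derivative $O(\rho^3)$ in the first coordinate. This is at most $\epsilon$, because $\rho^3\le r^{7/3}$. Hence all feasible unit directional derivatives of $t-h$ at $(t^+,y^+)$ are at least $-9/C_0^2$.

Suppose that $|t^+|<T$. Both time directions are feasible. The direction $\nabla_yh$ is also feasible: for $t\ge0$ it vanishes near the side faces, and for $t<0$ it points towards $y=0$. For large $C_0$, this contradicts claim 3 of Proposition 4.

On the face $t=-T$, we have $\partial_t(t-h)=-2$, so that face is excluded too. Thus $t^+=T$. There $\partial_t(t-h)=1$ whenever $\|y-e\|>u$, which forces $\|y^+-e\|\le u$. Finally, $\|y-y^+\|\le4\epsilon/r\le u$. ∎

From now on, fix an algorithm that satisfies (2) on every instance. Probabilities and expectations include the random choice of $h$ and $\sigma$.

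### D.2 The Valley Must Be Sampled Throughout

For $s\in\mathcal T$, define

$$v_s(\theta):=Cr^6(1+|t-s|)^{-5},\qquad V_s:=\sum_{k=1}^Nv_s(\theta^{(k)}).$$

By Proposition 4, $v_s(\theta)$ bounds $\mathrm{Var}(\beta(\theta)\mid\mathcal F_s,\sigma)$. The next lemma is a Gaussian counterpart of the prefix arguments in [1, 16, 19].

**Lemma 4.** *For every $s\in\mathcal T$, we have $\mathbb P(V_s>1/4)\ge1/4$.*

*Proof.* Let the algorithm output a uniformly random deployment. Call the output successful if $\|y-e\|\le2u$. By (2), Markov's inequality and Lemma 3, success has probability at least $3/4$.

Modify the algorithm so that it aborts just before the running sum of $v_s$ would exceed $1/4$. Let $\mathsf P$ be the joint law of the hidden variables, the algorithm's seed and the modified transcript. Let $\mathsf Q$ be the corresponding law when observations have mean $\bar\beta(\theta):=\mathbb E[\beta(\theta)\mid\mathcal F_s,\sigma]$.

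Under $\mathsf Q$, given $(\mathcal F_s,\sigma)$, the run is independent of the remaining hidden variables. These include $e$, so success has probability at most $(2u/b)^p\le1/4$. The same independence and the chain rule give

$$\mathrm{KL}(\mathsf Q\|\mathsf P)=\tfrac12\mathbb E_{\mathsf Q}\sum_k(\beta-\bar\beta)^2(\theta^{(k)})\le\tfrac12\mathbb E_{\mathsf Q}\sum_kv_s(\theta^{(k)})\le\tfrac18.$$

By Pinsker's inequality, the modified algorithm succeeds under $\mathsf P$ with probability at most $1/2$. It differs from the original algorithm only when $V_s>1/4$. ∎

### D.3 The Cost of an Unknown Valley Floor

Put

$$\mathcal R_i:=\mathbb E\sum_k\|\mathcal G(\theta^{(k)})\|^q\,\mathbf 1\{\phi_i(\theta^{(k)})>0\}.$$

By (2), $\sum_i\mathcal R_i\le9N\epsilon^q$.

Fix $i$. Let $\mathcal H_k$ be generated by the seed, the first $k$ observations and all hidden variables except $\sigma_i$. Define

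$$m_k:=\mathbb E[\sigma_i\mid\mathcal H_k],\qquad\tau_i:=\inf\{k:|m_k|>1/2\}.$$

Let $N_i$ count the indices $k\le\min(\tau_i,N)$ with $\phi_i(\theta^{(k)})=1$. The following lemma shows that the algorithm pays both for learning $\sigma_i$ and for sampling without knowing it.

**Lemma 5.** *We have $\mathbb EN_i\le C\rho^{-2q}\mathcal R_i$ and $\mathbb P(\tau_i\le N)\le C\rho^{6-q}\mathcal R_i$.*

*Proof.* Condition on $\mathcal H_{k-1}$, which determines $\theta^{(k)}$, and suppose that $k\le\tau_i$. Let $M_k$ be the larger value of $|\partial_w\beta(\theta^{(k)})|$ under the two choices of $\sigma_i$. Each sign has conditional probability at least $1/4$. By (10),

$$\mathbb E\big[\|\mathcal G(\theta^{(k)})\|^q\mid\mathcal H_{k-1}\big]\ge M_k^q/4.\tag{11}$$

If $|w|\le\rho/4$, the two derivatives differ by $2\rho^2\phi_i$. Otherwise, $M_k\ge\rho/4-C\rho^2\ge\rho^2$. In both cases $M_k\ge\rho^2\phi_i$. Together with (11), this proves the first bound.

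The two observation means differ by $d_k=2\rho^2\phi_i|w|\chi(w/\rho)$. Clearly $d_k\le\rho^3$. Also,

$$\phi_i|w|\le\phi_i(M_k+C\rho^2)\le CM_k,$$

so $d_k\le C\rho^2M_k$. As $q\le2$, these two bounds give

$$d_k^2\le C\rho^{6-q}M_k^q\,\mathbf 1\{\phi_i>0\}.$$

The conditional mutual information between $\sigma_i$ and the $k$-th observation is at most $d_k^2/2$. Pinsker's inequality then gives $\mathbb E[(m_k-m_{k-1})^2\mid\mathcal H_{k-1}]\le d_k^2$. Since $(m_k)$ is a martingale with $m_0=0$,

$$\tfrac14\mathbb P(\tau_i\le N)\le\mathbb E\,m_{\min(\tau_i,N)}^2\le\mathbb E\sum_{k\le\min(\tau_i,N)}d_k^2\le C\rho^{6-q}\mathcal R_i.$$

The last step uses (11). ∎

### D.4 Combining the Two Bounds

For $s\in\mathcal T$, let $i(s)$ be a nearest integer to $rs/\rho$. Each integer arises from at most $C\rho/r$ elements of $\mathcal T$.

Call a deployment *near* $s$ if $|t-s|\le\rho/r$, and *far* otherwise. Near deployments satisfy $\phi_{i(s)}=1$. Since $\mathcal T$ is $1$-separated, every deployment satisfies

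$$\sum_sv_s\le Cr^6,\qquad\sum_{s\text{ far}}v_s\le Cr^6(r/\rho)^4\le Cr^6(r/\rho)^{2q}.$$

On the event $\tau_{i(s)}>N$, all deployments near $s$ are counted by $N_{i(s)}$. Apply Markov's inequality to $V_s$ on this event, and sum over $s$. Lemmas 4 and 5 give

$$\begin{aligned}
\frac{|\mathcal T|}4&\le\sum_s\mathbb P(\tau_{i(s)}\le N)+Cr^6\sum_i\mathbb EN_i+CNr^6(r/\rho)^{2q}\\
&\le CN\epsilon^q\Big(\frac{\rho^{7-q}}r+r^6\rho^{-2q}\Big)+CNr^6(r/\rho)^{2q}\\
&\le CNr^6(r/\rho)^{2q}.
\end{aligned}$$

The last line uses $\rho^{7+q}=r^7$ and $\epsilon\le r^2$. Now $|\mathcal T|\ge cr^{-3}/\Lambda^9$ and $(r/\rho)^{2q}=r^{2\gamma_q}$. Therefore

$$N\ge c\,r^{-9-2\gamma_q}/\Lambda^9\ge c\,\epsilon^{-9/2-\gamma_q}/\Lambda^9.\qquad∎$$

## Appendix E: Proof of Proposition 5 (Dyadic Gradient Tracking)

Set $\delta=c_1\sqrt\epsilon$, where the small constant $c_1$ is fixed below.

**Lemma 6.** *Let $\mathbb B(x,\delta)\subseteq\Theta$, $v\in\mathbb R^m$ and $\delta^2\le\tau\le1$. With $O(n^2(\delta\tau)^{-2}\Lambda)$ samples, one can compute a vector $\mathrm{Diff}(x,v,\tau)$ that lies within $C\|v\|\tau$ of $D\beta(x)^\top v$ with probability at least $1-\epsilon^7$.*

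*Proof.* We may assume $\|v\|=1$. Put $\phi=\langle v,\beta\rangle$, and draw a Haar-distributed orthonormal basis $u_1,\dots,u_n$. Obtain $\hat\beta_i^\pm$ from batches of size $\lceil Ln/(\delta\tau)^2\rceil$ at $x\pm\delta u_i$. Form

$$\sum_i\frac{\langle v,\hat\beta_i^+-\hat\beta_i^-\rangle}{2\delta}\,u_i.$$

Sampling contributes mean squared error $O(\tau^2)$. The finite-difference error in direction $u$ is

$$R(u):=\frac{\phi(x+\delta u)-\phi(x-\delta u)}{2\delta}-\langle\nabla\phi(x),u\rangle.$$

This function is odd, and Taylor's theorem gives $\|\nabla R\|\le L\delta^2/2$ on the unit ball.

For $n\ge2$, the Poincaré inequality on the unit sphere states that $\mathrm{Var}\,R\le\mathbb E\|\nabla R\|^2/(n-1)$. It yields $\sum_i\mathbb ER(u_i)^2\le L^2\delta^4/2$. For $n=1$, the same bound follows from $R(0)=0$.

The total mean squared error is thus $O(\tau^2)$. Applying the median device to $O(\Lambda)$ independent copies finishes the proof. ∎

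**Gradient estimates.** The method takes steps of length $s=\alpha\epsilon/8$. It groups them into epochs of $M$ steps, where $M$ is a power of two with $\delta/2<Ms\le\delta$.

Consider an epoch with iterates $x_0,x_1,\dots$. Choose $a$ with $\mathbb B(a,2\delta)\subseteq\Theta$ and $\|a-x_0\|\le2L\delta$. This is the only use of item 5 of Assumption 1. On a shrunken set, take $a=x_0$.

At $x_k$, compute $\hat\beta_k=\mathrm{Est}(x_k,\delta^2)$ and $v_k=G(x_k,\hat\beta_k)$. Let $\phi=\langle v_0,\beta\rangle$. For now, suppose that all estimates meet their error bounds. Then $\|v_k-v_0\|=O(\delta)$, and Taylor's theorem gives

$$\nabla\mathcal L(x_k)=\nabla_\theta F(x_k,\hat\beta_k)+\nabla\phi(a)+D\beta(a)^\top(v_k-v_0)+\nabla^2\phi(a)(x_k-a)+O(\delta^2).$$

Estimate the second term once per epoch by $\mathrm{Diff}(a,v_0,\delta^2)$. Estimate the third at every step by $\mathrm{Diff}(a,v_k-v_0,\delta)$. Both errors are $O(\delta^2)$.

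For the fourth term, put $E(0,\tau)=0$, and for $w\ne0$ put

$$E(w,\tau):=\frac{\|w\|}\delta\Big[\mathrm{Diff}\big(a+\delta w/\|w\|,v_0,\tau\big)-\mathrm{Diff}(a,v_0,\tau)\Big].$$

This approximates $\nabla^2\phi(a)w$ within $O(\|w\|\tau/\delta)$. Compute $E(x_0-a,\delta^2)$ once per epoch.

Whenever a dyadic block of $2^j$ steps is completed, compute and store $E(w,\tau_j)$ for its displacement $w$. Here

$$\tau_j:=\delta^2(M/2^j)^{3/4}\in[\delta^2,1].$$

Since $\|w\|\le\delta2^j/M$, the error is $O(\delta^2(2^j/M)^{1/4})$.

The binary expansion of $k$ splits $x_k-x_0$ into at most one block of each size. Adding the stored terms gives an estimate $\hat g(x_k)$ with error $C\delta^2$, where $C$ does not depend on $c_1$. Choose $c_1$ so that this error is at most $\epsilon/8$.

Since $M=O(1/\delta)$, the number of samples in an epoch is at most

$$Cn^2\Lambda\Big[\delta^{-6}+M\delta^{-4}+\delta^{-6}\sum_{2^j\le M}(2^j/M)^{1/2}\Big]=O(n^2\delta^{-6}\Lambda).$$

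**Updates.** If $\|\widehat{\mathcal G}(x_k)\|\le\epsilon/2$, output $x_k$. It satisfies $\|\mathcal G(x_k)\|\le5\epsilon/8$.

Otherwise, move a distance $s$ in the direction $-\widehat{\mathcal G}(x_k)$. This move is feasible because $s\le\alpha\|\widehat{\mathcal G}(x_k)\|$. By (4) and smoothness, it decreases $\mathcal L$ by at least

$$s\big(\|\widehat{\mathcal G}(x_k)\|-\epsilon/4\big)\ge\tfrac s4\max\{\epsilon,\|\mathcal G(x_k)\|\}.$$

There are therefore $O(\delta^{-3})$ epochs. The total number of samples is $O(n^2\delta^{-9}\Lambda)=O(n^2\epsilon^{-9/2}\Lambda)$.

Cut off the run if it exceeds this number of epochs. It then makes $O(\epsilon^{-2})$ estimation calls, so all error bounds hold with probability $1-O(\epsilon^5)$. As $\mathcal G$ is bounded, the first claim follows.

**Deployment cost.** For each epoch, let $\mu$ be the least value of $\|\mathcal G(x_k)\|$ in it. All deployments of the epoch satisfy $\|\mathcal G\|\le\mu+C\delta$. A complete epoch decreases $\mathcal L$ by at least $\delta\mu/8$, and the last epoch has $\mu\le\epsilon$. Summing over epochs,

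$$\sum\mu^q\le C\sum\mu\le C/\delta\le C\delta^{q-3}.$$

The search thus contributes $O(n^2\delta^{q-9}\Lambda)$ to the sum in (2). This is at most $N\epsilon^q/4$ when $N\ge Cn^2\epsilon^{-(9+q)/2}\Lambda$. The remaining deployments and the failure event contribute at most $N(5\epsilon^q/8+C\epsilon^5)$. Hence (2) holds. ∎
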